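\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A sharp factor-2 barrier for fixed-parameter D2-clustering\\
with unrestricted supports under randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D2-clustering groups discrete probability distributions around $K$ centroids with unknown supports, minimizing the total squared $\ell_2$-Wasserstein distance. If the cardinality of the centroids is unrestricted, choosing them among the inputs gives a randomized $(2+\eps)$-approximation in time $f(K)L^{O(1)}$, where $L$ is the input length. We prove that, under the randomized exponential time hypothesis (ETH), no algorithm with such a running time attains the ratio $2-\eps$. This holds for histograms on a common support in $\R^3$, where a single barycenter can be computed exactly in polynomial time. It holds even if the algorithm may return $K^c$ centroids for any fixed $c$. We also find the time needed to pass the barrier. A randomized algorithm attains the ratio $31/16+\eps$ in time $f(K)L^{O(\log K)}$ in every dimension, and under randomized Gap-ETH an exponent of order $\log K$ is necessary for every ratio below $2$. In contrast, the problem with at most $m$ support points per centroid has a randomized $(1+\eps)$-approximation in time $f(K,m,\eps)L^{O(1)}$.
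\end{abstract}

\section{Introduction}\label{sec1}

Images and documents are often stored as weighted point sets, that is, as discrete probability distributions. D2-clustering, introduced by Li and Wang \cite{LW}, is the analogue of $K$-means for such data. It seeks $K$ centroid distributions that minimize the sum of the squared Wasserstein distances from the inputs to their nearest centroids. Practical methods alternate between assigning the inputs and computing a Wasserstein barycenter of each cluster. Much effort has gone into the second step, in which the support points are unknown \cite{CD,Ye,QP}. In particular, Qian and Pan \cite{QP} designed an inexact proximal alternating minimization method for barycenters of low cardinality, with the aim of obtaining better clusterings. Their analysis concerns convergence to a critical point for one cluster. It leaves open the question that motivates such solvers: how close to the best clustering can an efficient algorithm come by optimizing the supports?

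For one cluster, much is known. The best input distribution is a $2$-approximate barycenter; see \cite{Bor,Lin} for algorithms with this ratio. An exact barycenter can be found in polynomial time in fixed dimension \cite{AB1}. In general dimension the problem is NP-hard \cite{AB2}, but Wang and Xie \cite{WX} gave a polynomial-time approximation scheme. If the cardinality is prescribed as part of the input, the problem is NP-hard in the plane \cite{BP} and has a $(3+\eps)$-approximation in fixed dimension \cite{CMSD}.

For several clusters, a standard benchmark is \emph{fixed-parameter} time $f(K)L^{O(1)}$, where $L$ is the input length. Within this time, $K$-means for vectors can be approximated to a factor $1+\eps$ in any dimension \cite{KSS}. In a general metric space with a given list of admissible centers, the best ratio is $1+8/e$ under Gap-ETH \cite{CGKLL,Man}. Neither result settles D2-clustering. The Wasserstein space is not Euclidean, and a lower bound for a list of centers does not survive when every distribution is admissible.

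We determine the best fixed-parameter ratio for D2-clustering with unrestricted cardinality, and the time needed to improve on it. In the following summary, $\eps>0$ is fixed and all algorithms and hypotheses are randomized.
\begin{itemize}
\item Under ETH, the ratio $2-\eps$ is impossible in time $f(K)L^{O(1)}$, already in $\R^3$ and with $K^c$ centroids for any fixed $c$ (Theorem~\ref{thm-hard}). The ratio $2+\eps$ is attained by using inputs as centroids (Theorem~\ref{thm-alg}(i)). Thus, in the worst case, no fixed-parameter method gains anything by computing barycenters, even exact ones.
\item Under Gap-ETH, the same barrier persists in time $f(K)L^{o(\log K)}$. This is tight. The ratio $31/16+\eps$ is attained in time $f(K)L^{O(\log K)}$, and the ratio $1+\eps$ is attained in time $L^{O(\log K)}$ if $O(K\log(1/\eps))$ centroids are allowed (Theorem~\ref{thm-alg}(ii)--(iii)).
\item Low cardinality removes the barrier. For the model of \cite{LW,Ye,QP}, in which each centroid has at most $m$ support points, the ratio $1+\eps$ is attained in time $2^{O(Km\log(2Km))}L^{O(1)}$ (Theorem~\ref{thm-sparse}). The dimension and the cardinalities of the inputs are arbitrary.
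\end{itemize}

The lower bound uses chains of closely spaced points, along which mass moves almost for free. This device is due to Andoni, Naor and Neiman \cite{ANN}, who used it to embed snowflaked metrics in the Wasserstein space over $\R^3$. An embedding controls only the distances between the embedded points. Our main geometric step is an explicit dual certificate that bounds the cost of \emph{every} centroid for \emph{every} cluster. We combine it with a random colouring of hard constraint satisfaction problems from \cite{GLRSW,Man}, analysed by the usual decoding from short lists (cf.\ \cite{Fei}).

The algorithms borrow distance-based sampling from \cite{AV,BJK}, averages of a few support points from \cite{IKI,WX}, and the guessing of one representative and one radius per cluster from \cite{CGKLL}. The ratio $2+\eps$ is a routine consequence of these ideas. To go below it, we reconstruct a centroid from logarithmically many samples by multiplicative weights, and then replace the representatives in random order. Stochastic approximation for barycenters was studied with additive error in \cite{Dvi}. We need relative error, which we obtain from a Lipschitz regularization.

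Section~\ref{sec2} fixes the model and the complexity hypotheses, and Section~\ref{sec3} proves the lower bound. Section~\ref{sec4} develops three algorithmic tools, from which Section~\ref{sec5} derives the approximation guarantees.

\section{Notation and preliminaries}\label{sec2}

We write $[N]=\{1,\ldots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\delta_y$ for the unit mass at $y$. All distributions have finite support. The $\ell_2$-Wasserstein distance is given by $W^2(P,Q)=\min\E\|X-Y\|^2$, where the minimum is over all couplings of $X\sim P$ and $Y\sim Q$.

\subsection{D2-clustering and Wasserstein barycenters}

The input consists of distributions $P^1,\ldots,P^N$ on $\R^d$ with rational support points and weights, and an integer $K\le N$. Let $n_t$ be the cardinality of the support of $P^t$, let $n=\sum_tn_t$, and let $L$ be the bit length of the input. For a finite family $\mathcal Q$ of centroids, put
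\[
\cost(\mathcal Q)=\sum_{t=1}^N\min_{Q\in\mathcal Q}W^2(Q,P^t).
\]
Let $\OPT$ be the least cost of $K$ centroids, and $\OPT_m$ the least cost of $K$ centroids with at most $m$ support points each. Any weighted family of inputs has a barycenter with at most $n$ support points \cite{ABM}. Hence $\OPT\le\OPT_m$, with equality for $m\ge n$. Randomized algorithms are required to succeed with probability at least $2/3$.

For a probability vector $\lambda$ on $[N]$, put $F_\lambda(Q)=\sum_t\lambda_tW^2(Q,P^t)$. Let $\mathcal X_r$ be the set of all averages of $r$ input support points, with repetition allowed. It has at most $n^r$ elements and contains every input support point. The next lemma is standard; part (ii) is the sampling argument of \cite{IKI,WX}.

\begin{lemma}\label{lem-var}
Let $Q^*$ minimize $F_\lambda$, and let $V=F_\lambda(Q^*)$. Then
\begin{itemize}
\item[(i)] $F_\lambda(Q)\le V+W^2(Q,Q^*)$ for every $Q$;
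\item[(ii)] for every $r\ge1$, some $Q^\circ$ supported on $\mathcal X_r$ satisfies $W^2(Q^\circ,Q^*)\le V/r$.
\end{itemize}
\end{lemma}
\begin{proof}
On one probability space, couple $X^*\sim Q^*$ optimally with each $Y_t\sim P^t$ and with $X\sim Q$. Put $\overline Y=\sum_t\lambda_tY_t$. For every $x$,
\[
\sum_t\lambda_t\|x-Y_t\|^2=\|x-\overline Y\|^2+\sum_t\lambda_t\|\overline Y-Y_t\|^2 .
\]
The last sum has expectation at least $V$. Taking $x=X^*$ therefore gives $X^*=\overline Y$ almost surely, and taking $x=X$ then gives (i). For (ii), draw $t_1,\ldots,t_r$ from $\lambda$, independently of each other and of the above, and let $Q^\circ$ be the law of $X^\circ=\frac1r\sum_iY_{t_i}$. Then $\E\|X^\circ-X^*\|^2=V/r$.
\end{proof}

\subsection{Complexity hypotheses}

Randomized ETH asserts that, for some $\zeta>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\zeta v})$. Randomized Gap-ETH asserts the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses.

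\begin{definition}
A \emph{regular 2-CSP} has variables $1,\ldots,k$, a finite alphabet $\Sigma$, and $R$ constraints. Constraint $g\in[R]$ requires the values of two distinct variables $i_g,j_g$ to form a pair in a listed relation $\Pi_g\subseteq\Sigma^2$. Every variable occurs in exactly $2R/k$ constraints. The \emph{value} of the instance is the largest fraction of constraints satisfied by an assignment.
\end{definition}

\begin{proposition}[\cite{GLRSW,Dab,Man}]\label{prop-csp}
Fix $\gamma\in(0,1)$ and a computable function $f$. Consider the problem of distinguishing regular 2-CSPs of value $1$ from those of value at most $\gamma$, and let $S$ denote the size of the instance.
\begin{itemize}
\item[(i)] Under randomized ETH, no randomized algorithm solves it in time $f(k)S^{O(1)}$.
\item[(ii)] Under randomized Gap-ETH, no randomized algorithm solves it in time $f(k)S^{o(k)}$.
\end{itemize}
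\end{proposition}

Part (i) is the theorem of Guruswami, Lin, Ren, Sun and Wu \cite{GLRSW}, followed by the reduction to arbitrary $\gamma$ and complete constraint graphs in \cite[Theorem 35]{Dab}. Part (ii) is \cite[Theorem 9]{Man} with right degree two. Each right vertex of that Label Cover instance is read as an agreement constraint between its two neighbours.

\section{Hardness of D2-clustering in three dimensions}\label{sec3}

The reduction passes through the following combinatorial object.

\begin{definition}
A \emph{grouped set system} on $[N]$ consists of disjoint nonempty finite sets of labels $\Lambda_1,\ldots,\Lambda_R$, and a set $S_l\subseteq[N]$ for each label $l$. A \emph{string} is an element $\omega\in\Lambda_1\times\cdots\times\Lambda_R$. Its \emph{agreement} with $t\in[N]$ is
\[
\agr(t,\omega)=\frac1R\,\big|\{g\in[R]:t\in S_{\omega_g}\}\big|.
\]
\end{definition}

We first turn each $t$ into a histogram. After normalization, a cluster costs about $1$ per member if one string agrees fully with all its members. It costs at least about $2$ per member if every string has small average agreement with them.

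\subsection{From set systems to histograms}\label{sec3.1}

Fix a grouped set system and an integer $q\ge2$. Number the labels $1,\ldots,M$, and number the pairs $(g,t)$ by a bijection $\iota:[R]\times[N]\to[RN]$. Put $H=2N$. To each label we attach a segment, and to each pair a comb:
\begin{align*}
E_l&=[0,HRN]\times\{Hl\}\times\{0\},\\
E_{g,t}&=\{H\iota(g,t)\}\times\Big(\big([0,HM]\times\{H\}\big)\cup\bigcup_{l\in\Lambda_g:\ t\in S_l}\big(\{Hl\}\times[1,H]\big)\Big).
\end{align*}
We call these subsets of $\R^3$ \emph{wires}. The wires $E_l$ and $E_{g,t}$ are \emph{adjacent} if $l\in\Lambda_g$ and $t\in S_l$, and no other wires are adjacent. Adjacent wires are at distance $1$. Distinct nonadjacent wires are at distance at least $H$.

Put $h=1/(qH(RN+M+1))$, and let $B$ be the set of points of $h\mathbb Z^3$ that lie on a wire. It contains the points $o_l=(0,Hl,0)\in E_l$ and $o_{g,t}=(H\iota(g,t),0,H)\in E_{g,t}$. With $\kappa=|B|+R$, define
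\begin{equation}\label{eq-hist}
P^t=\frac1\kappa\Big(\sum_{y\in B}\delta_y+\sum_{g=1}^R\delta_{o_{g,t}}\Big),
\qquad
Q^\omega=\frac1\kappa\Big(\sum_{y\in B}\delta_y+\sum_{g=1}^R\delta_{o_{\omega_g}}\Big).
\end{equation}
All these distributions have support $B$. The inputs $P^1,\ldots,P^N$ can be written down in time polynomial in $q,R,N$ and $M$.

\begin{lemma}\label{lem-yes}
If $\agr(t,\omega)=1$, then $\frac\kappa RW^2(Q^\omega,P^t)\le1+1/q$.
\end{lemma}
\begin{proof}
For each $g$, the wires $E_{\omega_g}$ and $E_{g,t}$ are adjacent. So there is a sequence of distinct points of $B$ on these two wires that leads from $o_{\omega_g}$ to $o_{g,t}$, with one step of length $1$ and at most $H(RN+M+1)/h$ steps of length $h$. Move mass $1/\kappa$ from each point of the sequence to the next. The net effect is to move mass $1/\kappa$ from $o_{\omega_g}$ to $o_{g,t}$, and the cost is at most $(1+1/q)/\kappa$. The $R$ sequences lie on disjoint wires, so together they transport $Q^\omega$ to $P^t$.
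\end{proof}

The converse estimate must cover centroids whose support points lie anywhere in space.

\begin{lemma}\label{lem-dual}
For every nonempty $C\subseteq[N]$ and every distribution $Q$ on $\R^3$,
\[
\frac\kappa R\sum_{t\in C}W^2(Q,P^t)\ \ge\ 2|C|-\max_\omega\sum_{t\in C}\agr(t,\omega)-4 .
\]
\end{lemma}
\begin{proof}
Put $\theta=1/|C|$, $s_l=\theta|C\cap S_l|$ and $p_g=\max_{l\in\Lambda_g}s_l$. For $t\in C$, define $\psi_t:B\to\R$ by
\[
\psi_t(y)=\begin{cases}
\mathbf 1[t\in S_l]-s_l&\text{if }y\in E_l,\\
(2-p_g)(\mathbf 1[t=u]-\theta)&\text{if }y\in E_{g,u}\text{ with }u\in C,\\
0&\text{if }y\in E_{g,u}\text{ with }u\notin C.
\end{cases}
\]
Then $\psi_t\le2$, and $\sum_{t\in C}\psi_t$ vanishes identically. For $\mathbf y=(y_t)_{t\in C}\in B^C$, put
\[
\Var(\mathbf y)=\min_{x\in\R^3}\theta\sum_{t\in C}\|x-y_t\|^2=\frac{\theta^2}2\sum_{t,t'\in C}\|y_t-y_{t'}\|^2 .
\]
We claim that
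\begin{equation}\label{eq-dual}
\theta\sum_{t\in C}\psi_t(y_t)\le(1+\theta)\Var(\mathbf y)\qquad\text{for all }\mathbf y\in B^C.
\end{equation}

If two of the points lie on distinct nonadjacent wires, then $\Var(\mathbf y)\ge\theta^2H^2\ge4$, and \eqref{eq-dual} holds. If all points lie on one wire, the left side is zero. The adjacency graph is bipartite, so in the remaining case the points occupy exactly two adjacent wires $E_l$ and $E_{g,u}$. Put
\[
J=\{t\in C:y_t\in E_{g,u}\},\qquad j=\theta|J|,\qquad i=\theta|J\cap S_l|,\qquad s=s_l.
\]
The two wires are at distance $1$, so $\Var(\mathbf y)\ge j(1-j)$. The points on $E_l$ contribute
\[
\theta\sum_{t\in C\setminus J}(\mathbf 1[t\in S_l]-s)=sj-i
\]
to the left side of \eqref{eq-dual}.

Suppose first that $u\notin J$. Then the contribution of the points on $E_{g,u}$ is nonpositive. Since $i\ge\max(0,s+j-1)$,
\[
sj-i\le\min\{sj,(1-s)(1-j)\}\le j(1-j),
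\]
where the last step follows by distinguishing $s\le1-j$ from $s>1-j$.

Suppose next that $u\in J$. Adjacency gives $u\in S_l$ and $p_g\ge s$. Hence $i\ge\max(\theta,s+j-1)$, and the points on $E_{g,u}$ contribute $\theta(2-p_g)(1-j)\le\theta(2-s)(1-j)$. The left side of \eqref{eq-dual} is therefore at most
\[
\phi(s):=\theta(2-s)(1-j)+sj-\max(\theta,s+j-1).
\]
The function $\phi$ is piecewise affine with its only break at $s_0=1-j+\theta$. To the left of $s_0$ its slope is $j-\theta(1-j)$, which is nonnegative because $j\ge\theta$. To the right its slope is $-(1+\theta)(1-j)\le0$. Thus
\[
\phi(s)\le\phi(s_0)=j(1-j)+\theta(1-j)(j-\theta)\le(1+\theta)j(1-j).
\]
This proves \eqref{eq-dual}.

Now couple $X\sim Q$ optimally with each $Y_t\sim P^t$, $t\in C$, on one probability space. The common part $\sum_{y\in B}\delta_y$ of the inputs cancels in $\sum_t\E\psi_t(Y_t)$. So \eqref{eq-dual} gives
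\[
\theta\sum_{t\in C}W^2(Q,P^t)\ge\E\Var\big((Y_t)_{t\in C}\big)
\ge\frac\theta{1+\theta}\sum_{t\in C}\E\psi_t(Y_t)
=\frac{1-\theta}{1+\theta}\cdot\frac1\kappa\sum_{g=1}^R(2-p_g).
\]
Finally, $(1-\theta)/(1+\theta)\ge1-2\theta$ and $\max_\omega\sum_{t\in C}\agr(t,\omega)=\frac{|C|}R\sum_gp_g$. Multiplying the last display by $\kappa|C|/R$ completes the proof.
\end{proof}

\subsection{From constraint satisfaction to set systems}

Fix integers $q\ge2$ and $c\ge1$, and put
\[
\beta=\lceil(c+1)q^2\ln q\rceil,\qquad\gamma=1/(q\beta^2).
\]
Take a regular 2-CSP. We may assume that every $\Pi_g$ is nonempty, since otherwise the instance is visibly unsatisfiable. Put
\[
K=q^k,\qquad N_0=6R\lceil\log_2(q|\Sigma|)\rceil+12,\qquad N=K^{c+1}N_0 .
\]
For each $t\in[N]$, independently, draw a uniformly random colouring $\chi_t:[k]\times\Sigma\to[q]$. Let $\Lambda_g$ be a copy of $\Pi_g\times[q]^2$. A label thus proposes a satisfying pair of values and predicts their colours. For $l=(a,a',v,v')\in\Lambda_g$, put
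\[
S_l=\{t\in[N]:\chi_t(i_g,a)=v\ \text{and}\ \chi_t(j_g,a')=v'\}.
\]

\begin{lemma}\label{lem-csp}
\begin{itemize}
\item[(i)] If the value is $1$, there are $K$ strings such that every $t\in[N]$ has agreement $1$ with one of them.
\item[(ii)] If the value is at most $\gamma$, then with probability at least $0.98$, every nonempty family $\Omega$ of at most $K^c$ strings satisfies $\sum_{t=1}^N\max_{\omega\in\Omega}\agr(t,\omega)\le5N/q$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i)} Let $(a_1,\ldots,a_k)$ satisfy all constraints. For each $v\in[q]^k$, take the string with entries $(a_{i_g},a_{j_g},v_{i_g},v_{j_g})$. The index $t$ has agreement $1$ with the string given by $v_i=\chi_t(i,a_i)$.

\smallskip\noindent
{\bf(ii)} Fix a string $\omega$ before the colourings are drawn. If $\omega_g=(a,a',v,v')$, we say that constraint $g$ \emph{mentions} the pairs $(i_g,a)$ and $(j_g,a')$, with predictions $v$ and $v'$. The \emph{weight} of a pair is the fraction of constraints that mention it. For each variable $i$, the weights of the pairs $(i,a)$ sum to $2/k$. Call a pair \emph{heavy} if its weight exceeds $2/(k\beta)$, and \emph{light} otherwise. Each variable has fewer than $\beta$ heavy pairs.

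Give each variable the value of one of its heavy pairs, uniformly and independently, or any value if it has none. A constraint that mentions two heavy pairs is then satisfied with probability at least $\beta^{-2}$. Hence such constraints form a fraction of at most $\gamma\beta^2=1/q$.

Charge every other constraint to one light pair that it mentions. For a light pair $e$, let $b_e$ be the fraction of all constraints that are charged to $e$. Fix $t$, and let $Z_e$ be the fraction of all constraints that are charged to $e$ and predict $\chi_t(e)$ correctly. The variables $Z_e\in[0,b_e]$ are independent, and
\[
\agr(t,\omega)\le\frac1q+\sum_eZ_e,\qquad\E\sum_eZ_e\le\frac1q,\qquad\sum_eb_e^2\le\frac2{k\beta}.
\]
Hoeffding's inequality yields
\[
\Pr[\agr(t,\omega)>3/q]\le\exp(-k\beta/q^2)\le K^{-c-1}.
\]

These events are independent over $t$, and the expected number that occur is at most $N_0$. By Chernoff's bound, more than $2N_0$ of them occur with probability at most $e^{-N_0/3}$. There are at most $(q|\Sigma|)^{2R}$ strings. So, with probability at least $1-e^{-4}$, every string has agreement above $3/q$ with at most $2N_0$ indices. In that case the sum in (ii) is at most
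\[
3N/q+2N_0K^c=3N/q+2N/K\le5N/q.\qedhere
\]
\end{proof}

Lemmas~\ref{lem-yes}--\ref{lem-csp} give the main lower bound.

\begin{theorem}\label{thm-hard}
Fix $\eps\in(0,1)$, an integer $c\ge1$ and a computable function $f$. Consider instances in $\R^3$ whose inputs share one support, and let $m$ be its cardinality. The task is to find at most $K^c$ centroids, of any cardinality, with cost at most $(2-\eps)\OPT_m$.
\begin{itemize}
\item[(i)] Under randomized ETH, no randomized algorithm does this in time $f(K)L^{O(1)}$.
\item[(ii)] Under randomized Gap-ETH, no randomized algorithm does this in time $f(K)L^{o(\log K)}$.
\end{itemize}
Both statements also hold with $\OPT$ in place of $\OPT_m$.
\end{theorem}
\begin{proof}
Take $q=\lceil8/\eps\rceil$ and the corresponding $\gamma$. Given a regular 2-CSP of size $S$, form the random set system above and the histograms \eqref{eq-hist}. Then $K=q^k$ and $L\le(KS)^{O(1)}$.

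If the value is $1$, Lemmas~\ref{lem-yes} and~\ref{lem-csp}(i) give
\[
\OPT_m\le(1+1/q)RN/\kappa .
\]
Suppose instead that the value is at most $\gamma$ and that the event of Lemma~\ref{lem-csp}(ii) holds. Take any family $\mathcal Q$ of at most $K^c$ centroids, and apply Lemma~\ref{lem-dual} to each nonempty cluster that it induces. This gives
\[
\frac\kappa R\,\cost(\mathcal Q)\ge2N-\frac{5N}q-4K^c\ge\Big(2-\frac6q\Big)N .
\]

We have $(2-\eps)(1+1/q)<2-6/q$. So the two cases are distinguished by running the supposed algorithm and evaluating its output by linear programming. Since $\log K=\Theta(k)$, the total time is $f'(k)S^{O(1)}$ in (i) and $f'(k)S^{o(k)}$ in (ii), for a computable $f'$. This contradicts Proposition~\ref{prop-csp}. The last assertion follows from $\OPT\le\OPT_m$.
\end{proof}

\begin{remark}
In $\R^3$, an optimal centroid of unrestricted cardinality for a given cluster can be found in polynomial time \cite{AB1}. The difficulty in Theorem~\ref{thm-hard} therefore lies entirely in finding the partition, and no improvement of the barycenter solver can remove it.
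\end{remark}

\section{Sampling methods for computing centroids}\label{sec4}

From now on, $1/\eps$ is a sufficiently large integer. The notation $O(\eps)$ hides absolute constants, and $O_\eps(\cdot)$ hides constants that depend only on $\eps$. We use Markov's inequality in the form
\begin{equation}\label{eq-markov}
Z\ge0,\quad\E Z\le z\qquad\Longrightarrow\qquad\Pr[Z\le(1+\eps)z]\ge\eps/2 .
\end{equation}

\subsection{Sampling from an unknown cluster}\label{sec4.1}

Let $\mathcal Y$ be a finite indexed family of points in a metric space with distance $\varrho$, with positive weights $\nu(y)$. Given $k$, a constant-factor algorithm for metric $k$-means, such as local search \cite{GT}, selects in polynomial time a set $A\subseteq\mathcal Y$ of at most $k$ \emph{anchors} with the following property. If $a(y)$ is an anchor nearest to $y$, then
\[
\Phi=\sum_y\nu(y)\varrho^2(y,a(y))
\]
is at most $\alpha$ times the cost of the best $k$ centers in the whole space. Here $\alpha\ge1$ is an absolute constant; it includes the factor $4$ lost by restricting the centers to $\mathcal Y$.

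Let $\sigma$ be the equal mixture of the uniform distribution on $A$ and the distribution $y\mapsto\nu(y)\varrho^2(y,a(y))/\Phi$. If $\Phi=0$, let $\sigma$ be uniform on $A$. The next lemma is a form of the argument in \cite{BJK}.

\begin{lemma}\label{lem-snap}
Let $0\le\mu\le\nu$ have total mass $|\mu|>0$, and put $\Gamma_k=2\alpha k/\eps^2$. There is a map $\pi:\mathcal Y\to\mathcal Y$ such that
\[
\sum_y\mu(y)\varrho^2(y,\pi(y))\le\frac{\eps^2\Phi}{\alpha k}
\]
and the image $\lambda$ of $\mu/|\mu|$ under $\pi$ satisfies $\lambda\le\Gamma_k\sigma$.
\end{lemma}
\begin{proof}
Put $\pi(y)=a(y)$ if $\varrho^2(y,a(y))\le\eps^2\Phi/(\alpha k|\mu|)$, and $\pi(y)=y$ otherwise. The first bound is immediate. If $y\in A$, then $\lambda(y)\le1\le2k\sigma(y)$. If $y\notin A$ and $\lambda(y)>0$, then $y$ exceeds the threshold. Hence $\Phi>0$ and
\[
\lambda(y)=\frac{\mu(y)}{|\mu|}\le\frac{\alpha k}{\eps^2}\cdot\frac{\nu(y)\varrho^2(y,a(y))}\Phi\le\Gamma_k\sigma(y).\qedhere
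\]
\end{proof}

Consequently, an event of probability $p$ for $T$ independent draws from distributions of this kind has probability at least $p\,\Gamma_k^{-T}$ for $T$ independent draws from $\sigma$.

Unless stated otherwise, $A$, $\Phi$ and $\sigma$ refer to the points $P^1,\ldots,P^N$ with unit weights, $\varrho=W$ and $k=K$. We write $\Gamma=\Gamma_K$. Note that $\OPT\le\Phi\le\alpha\OPT$.

Given a partition of $[N]$ into nonempty sets $C_1,\ldots,C_K$, let $\lambda^s$ be obtained from Lemma~\ref{lem-snap} with $\mu$ the counting measure of $C_s$. Every positive entry of $\lambda^s$ is at least $1/|C_s|$. Put
\[
F_s=F_{\lambda^s},\qquad J_s(Q)=\sum_{t\in C_s}W^2(Q,P^t).
\]
The $K$ maps have total squared displacement at most $\eps^2\OPT$. The triangle inequality and $(x+y)^2\le(1+\eps)x^2+(1+1/\eps)y^2$ give, for all $Q^1,\ldots,Q^K$,
\begin{equation}\label{eq-transfer}
\begin{aligned}
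\sum_sJ_s(Q^s)&\le(1+\eps)\sum_s|C_s|F_s(Q^s)+2\eps\OPT,\\
\sum_s|C_s|F_s(Q^s)&\le(1+\eps)\sum_sJ_s(Q^s)+2\eps\OPT .
\end{aligned}
\end{equation}

We also need to guess squared distances. For a scale $\Theta>0$, put
\[
\tau=\frac{\eps\Theta}{9\alpha^2N},\qquad\mathcal D=\{\tau(1+\eps)^i:i=0,1,\ldots\}\cap[0,16\Theta].
\]
For $y\in[0,8\Theta]$, the least $y^+\in\mathcal D$ with $y^+\ge y$ satisfies $y^+\le(1+\eps)y+\tau$. Since $|\mathcal D|=O_\eps(\ln2N)$ and $(\ln2N)^K\le2N\cdot K!$, we have
\begin{equation}\label{eq-grid}
|\mathcal D|^K\le2^{O_\eps(K\log2K)}N .
\end{equation}

\subsection{Reconstructing a centroid from few samples}

Let $\mathcal X\subset\mathbb Q^d$ be finite, and let $P^0$ be a reference distribution on $\mathcal X$ with rational weights. Let $I$ be the set of ordered pairs $e=(a,x)$ of distinct points of $\mathcal X$. Put $c_e=\|a-x\|^2$ and $\|z\|_c=\sum_ec_e|z_e|$. We describe a centroid by the mass that it moves away from $P^0$:
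\[
\mathcal Z=\Big\{z\in\R^I_+:\sum_{x\ne a}z_{a,x}\le P^0(\{a\})\ \text{for all }a\Big\},
\qquad Q_z=P^0+\sum_{(a,x)\in I}z_{a,x}(\delta_x-\delta_a).
\]
For $z,z'\in\mathcal Z$,
\begin{equation}\label{eq-lip}
W^2(Q_z,Q_{z'})\le2\|z-z'\|_c .
\end{equation}
Indeed, let $z''$ be the entrywise minimum of $z$ and $z'$. Carrying out the remaining moves transports $Q_{z''}$ to $Q_z$ at cost $\|z-z''\|_c$, and to $Q_{z'}$ at cost $\|z'-z''\|_c$. These costs sum to $\|z-z'\|_c$, so the triangle inequality gives \eqref{eq-lip}.

For $t\in[N]$ and $z\in\R^I$, define
\[
G_t(z)=\min_{z'\in\mathcal Z}\Big\{W^2(Q_{z'},P^t)+\frac4\eps\|z-z'\|_c\Big\}.
\]
This function is convex and $(4/\eps)$-Lipschitz for $\|\cdot\|_c$. Hence each of its subgradients $\xi$ satisfies $|\xi_e|\le4c_e/\eps$.

\begin{algorithm}[H]
\caption{(Centroid from samples)}\label{alg1}
\textbf{Input:} $\mathcal X$, $P^0$, a rational $D>0$, and indices $t_1,\ldots,t_T$ with $T\ge\max(1,2\eps^{-4}\ln|\mathcal X|)$.\\
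\textbf{Initialization:} Set $w_e=1$ for all $e\in I\cup\{0\}$.\\
\textbf{for} $i=1,\ldots,T$ \textbf{do}
\begin{itemize}
\item[1.] Put $p^i=w/\sum_ew_e$, and $z^i_e=Dp^i_e/c_e$ for $e\in I$.
\item[2.] Compute $\xi^i\in\partial G_{t_i}(z^i)$. Put $h^i_e=\eps\xi^i_e/(4c_e)$ for $e\in I$, and $h^i_0=0$.
\item[3.] Replace each $w_e$ by $(1-\eps^2h^i_e)w_e$.
\end{itemize}
\textbf{end for}\\
\textbf{Return} $Q_{\widehat z}$, where $\widehat z$ is a point of $\mathcal Z$ nearest to $\overline z=\frac1T\sum_iz^i$ in $\|\cdot\|_c$.
\end{algorithm}

\begin{remark}
$G_t(z)$ is the value of a linear program in which $z$ appears only on the right-hand side. A basic optimal dual solution gives a subgradient whose bit length is bounded polynomially and independently of $z$. The final projection is also a linear program. So Algorithm~\ref{alg1} runs in time polynomial in the length of its data, $T$ and $1/\eps$.
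\end{remark}

\begin{lemma}\label{lem-mw}
Let $Q^\circ$ be supported on $\mathcal X$ with $W^2(P^0,Q^\circ)\le D$. If $t_1,\ldots,t_T$ are drawn independently from $\lambda$, then
\[
\E F_\lambda(Q_{\widehat z})\le(1+\eps)\big(F_\lambda(Q^\circ)+8\eps D\big).
\]
\end{lemma}
\begin{proof}
Let $z^\circ\in\mathcal Z$ be the off-diagonal part of an optimal plan from $P^0$ to $Q^\circ$. Then $Q_{z^\circ}=Q^\circ$ and $\|z^\circ\|_c\le D$. So $p^\circ_e=c_ez^\circ_e/D$ extends to a probability vector on $I\cup\{0\}$.

All $h^i_e$ lie in $[-1,1]$. The regret bound for multiplicative weights with step $\eps^2$ \cite[Theorem 2.1]{AHK} gives
\[
\sum_{i=1}^T\langle h^i,p^i-p^\circ\rangle\le\eps^2T+\eps^{-2}\ln(|I|+1)\le2\eps^2T .
\]
By convexity,
\[
\sum_i\big(G_{t_i}(z^i)-G_{t_i}(z^\circ)\big)\le\sum_i\langle\xi^i,z^i-z^\circ\rangle=\frac{4D}\eps\sum_i\langle h^i,p^i-p^\circ\rangle\le8\eps DT .
\]
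Put $G=\sum_t\lambda_tG_t$. Since $z^i$ is independent of $t_i$, taking expectations and using convexity again gives
\[
\E G(\overline z)\le G(z^\circ)+8\eps D\le F_\lambda(Q^\circ)+8\eps D .
\]
Finally, fix $t$ and let $z'$ attain the minimum that defines $G_t(\overline z)$. Then $\|\widehat z-z'\|_c\le2\|\overline z-z'\|_c$. By \eqref{eq-lip},
\[
W^2(Q_{\widehat z},P^t)\le(1+\eps)W^2(Q_{z'},P^t)+4(1+1/\eps)\|\overline z-z'\|_c=(1+\eps)G_t(\overline z).
\]
Averaging over $t$ completes the proof.
\end{proof}

\subsection{Replacing centroids in random order}

Suppose that we have a list of candidates for each cluster. Trying all combinations would multiply the exponent of the running time by $K$. The following procedure scans each list only once.

\begin{algorithm}[H]
\caption{(Random-order replacement)}\label{alg2}
\textbf{Input:} Finite lists $\mathcal L_1,\ldots,\mathcal L_K$ and starting centroids $Q^{s,0}\in\mathcal L_s$.
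\begin{itemize}
\item[1.] Put $Q^s=Q^{s,0}$ for all $s$, and order $[K]$ uniformly at random.
\item[2.] For each $s$ in this order, replace $Q^s$ by a member of $\mathcal L_s$ that minimizes $\cost(\{Q^1,\ldots,Q^K\})$, keeping the other centroids fixed.
\end{itemize}
\textbf{Return} $Q^1,\ldots,Q^K$.
\end{algorithm}

\begin{lemma}\label{lem-swap}
Let $K\ge2$. For any partition $C_1,\ldots,C_K$ and any $\widehat Q^s\in\mathcal L_s$, put
\[
a=\sum_sJ_s(\widehat Q^s),\qquad b=\sum_sJ_s(Q^{s,0}),\qquad v=\sum_s\max_{Q\in\mathcal L_s}J_s(Q).
\]
Then the output of Algorithm~\ref{alg2} has expected cost at most $(7a+56b+v)/64$.
\end{lemma}
\begin{proof}
For $U\subseteq[K]$, write $a_U,b_U,v_U$ for the three sums restricted to $s\in U$. Condition on a stage at which the set of unvisited indices is $U\ne\emptyset$. Let $x_t=\min_sW^2(Q^s,P^t)$ be attained at the index $s(t)$, and let $x=\sum_tx_t$ be the current cost. For $t\in C_s$, put $y_t=W^2(Q^s,P^t)$, so that $y_t\ge x_t$.

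Suppose that $s\in U$ is visited next. One option is to insert $\widehat Q^s$ and assign all of $C_s$ to it. Each other input with $s(t)=s$ is sent to the centroid of its own part. So the change in cost is at most
\[
J_s(\widehat Q^s)-\sum_{t\in C_s}x_t+\sum_{t:\,s(t)=s}(y_t-x_t).
\]
Moreover,
\[
\sum_{s\in U}\sum_{t\in C_s}x_t\ge x-v_{[K]\setminus U},\qquad\sum_{t=1}^N(y_t-x_t)\le b_U+v_{[K]\setminus U}-x .
\]
Hence the changes for all $s\in U$ sum to at most $a_U+b_U+2v_{[K]\setminus U}-2x$.

Let $\varphi_u$ be the expected cost when $u$ indices are unvisited. At that stage $U$ is a uniformly random set of size $u$, and the next index is uniform in $U$. Therefore
\[
\varphi_{u-1}\le\Big(1-\frac2u\Big)\varphi_u+\frac{a+b-2v}K+\frac{2v}u .
\]
The sequence
\[
\overline\varphi_u=v+(a+b-2v)\frac uK+(v-a)\frac{u(u-1)}{K(K-1)}
\]
satisfies this recursion with equality, and $\varphi_K\le b=\overline\varphi_K$. Since $1-2/u\ge0$ for $u\ge2$, induction gives $\varphi_u\le\overline\varphi_u$ for $u\ge1$. Also $\varphi_0\le v=\overline\varphi_0$.

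The cost never increases, so $\varphi_0\le\overline\varphi_u$ for every $u$. Averaging over a binomial $u$ with parameters $K$ and $7/8$ gives
\[
\varphi_0\le v+\frac78(a+b-2v)+\frac{49}{64}(v-a)=\frac{7a+56b+v}{64}.\qedhere
\]
\end{proof}

\section{Approximation analysis}\label{sec5}

We prove each guarantee with $O(\eps)$ in place of $\eps$. The stated form follows by decreasing $\eps$.

\subsection{Centroids of unrestricted cardinality}

Assume that $K\ge2$. Assume also that $\Phi>0$, since otherwise the anchors are optimal. Use the grid $\mathcal D$ with $\Theta=\Phi$, so that $N\tau\le\eps\OPT$. Fix an optimal partition $C_1,\ldots,C_K$ with nonempty parts. Let $Q^{s,*}$ minimize $F_s$, and put $V_s=F_s(Q^{s,*})$. By \eqref{eq-transfer},
\begin{equation}\label{eq-V}
\sum_s|C_s|V_s\le(1+3\eps)\OPT .
\end{equation}

\begin{lemma}\label{lem-list}
In time $L^{O_\eps(\log K)}$ one can compute a list $\mathcal L$ that, with probability at least $0.9$, contains $\widehat Q^1,\ldots,\widehat Q^K$ with $\sum_s|C_s|F_s(\widehat Q^s)\le(1+O(\eps))\OPT$.
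\end{lemma}
\begin{proof}
Take $\mathcal X=\mathcal X_{1/\eps}$ and an admissible $T=O_\eps(\log n)$. Draw $\lceil(2/\eps)\Gamma^T\ln(10K)\rceil$ independent sequences, each of $T$ independent samples from $\sigma$. Run Algorithm~\ref{alg1} on each sequence, with every input as $P^0$ and every $D\in\mathcal D$. Let $\mathcal L$ be the list of outputs. The time bound holds because $\Gamma^T=n^{O_\eps(\log K)}$.

Fix $s$. By Lemma~\ref{lem-var}, some $Q^\circ$ supported on $\mathcal X$ has $F_s(Q^\circ)\le(1+\eps)V_s$. Hence some input $P^0$ satisfies $W^2(P^0,Q^\circ)\le D$, where $D=((1+\eps)V_s)^+$. This rounding is defined by \eqref{eq-V}. If the samples came from $\lambda^s$, then by Lemma~\ref{lem-mw} and \eqref{eq-markov} the output $Q$ would satisfy
\[
F_s(Q)\le(1+O(\eps))V_s+2\tau
\]
with probability at least $\eps/2$. For samples from $\sigma$, this probability is at least $\eps\Gamma^{-T}/2$. So $\mathcal L$ contains no such $Q$ with probability at most $1/(10K)$. A union bound over $s$, together with \eqref{eq-V}, finishes the proof.
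\end{proof}

\begin{theorem}\label{thm-alg}
Fix $\eps\in(0,1/2)$. For instances with $K\ge2$, in arbitrary dimension and with no restriction on the cardinality of the centroids, there are randomized algorithms that return
\begin{itemize}
\item[(i)] $K$ of the inputs, with cost at most $(2+\eps)\OPT$, in time $2^{O_\eps(K\log K)}L^{O(1)}$;
\item[(ii)] $K$ centroids with cost at most $(31/16+\eps)\OPT$, in time $2^{O_\eps(K\log K)}L^{O_\eps(\log K)}$;
\item[(iii)] $O(K\log(1/\eps))$ centroids with cost at most $(1+\eps)\OPT$, in time $L^{O_\eps(\log K)}$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(i)} If $\ell_s$ is drawn from $\lambda^s$, then $\E W^2(P^{\ell_s},Q^{s,*})=V_s$. Lemma~\ref{lem-var}(i) gives $\E F_s(P^{\ell_s})\le2V_s$. By \eqref{eq-transfer} and \eqref{eq-V},
\begin{equation}\label{eq-two}
\E\sum_sJ_s(P^{\ell_s})\le(2+O(\eps))\OPT .
\end{equation}
By \eqref{eq-markov} and Lemma~\ref{lem-snap}, $K$ independent draws from $\sigma$ therefore have cost at most $(2+O(\eps))\OPT$ with probability at least $\eps\Gamma^{-K}/2$. Repeat $O(\Gamma^K/\eps)$ times and keep the best result.

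\smallskip\noindent
{\bf(ii)} Compute $\mathcal L$, and condition on a list for which Lemma~\ref{lem-list} succeeds. In one trial, draw $\ell_1,\ldots,\ell_K$ from $\sigma$ and $D_1,\ldots,D_K$ uniformly from $\mathcal D$, all independently. Run Algorithm~\ref{alg2} with
\[
Q^{s,0}=P^{\ell_s},\qquad\mathcal L_s=\{P^{\ell_s}\}\cup\{Q\in\mathcal L:W^2(Q,P^{\ell_s})\le D_s\}.
\]

Compare this with an ideal trial, in which $\ell_s$ is drawn from $\lambda^s$ and $D_s=(W^2(\widehat Q^s,P^{\ell_s}))^+$. The rounding is defined because $W^2(\widehat Q^s,P^{\ell_s})\le|C_s|F_s(\widehat Q^s)\le8\Phi$. In the ideal trial, $\widehat Q^s\in\mathcal L_s$ and $\E D_s\le(1+\eps)F_s(\widehat Q^s)+\tau$. By Lemma~\ref{lem-var}(i), every $Q\in\mathcal L_s$ satisfies
\[
F_s(Q)\le V_s+2D_s+2W^2(P^{\ell_s},Q^{s,*}).
\]
Hence, by \eqref{eq-transfer}, \eqref{eq-V} and \eqref{eq-two}, the quantities of Lemma~\ref{lem-swap} obey
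\[
a\le(1+O(\eps))\OPT,\qquad\E b\le(2+O(\eps))\OPT,\qquad\E v\le(5+O(\eps))\OPT .
\]
Since $(7+112+5)/64=31/16$, the ideal trial has expected cost at most $(31/16+O(\eps))\OPT$.

Every outcome of the ideal trial is at most $(\Gamma|\mathcal D|)^K$ times as likely as it is in a real trial. By \eqref{eq-markov}, a real trial therefore has cost at most $(31/16+O(\eps))\OPT$ with probability at least $\frac\eps2(\Gamma|\mathcal D|)^{-K}$. Repeat $O((\Gamma|\mathcal D|)^K/\eps)$ times and keep the best result. The time bound follows from \eqref{eq-grid}.

\smallskip\noindent
{\bf(iii)} Start with the anchors. Then, $\lceil K\ln(\alpha/\eps)\rceil$ times, add the member of $\mathcal L$ that lowers the cost most. Suppose that Lemma~\ref{lem-list} succeeds, and put $a=\sum_sJ_s(\widehat Q^s)\le(1+O(\eps))\OPT$.

Let $x_t$ be the current cost of input $t$, and $x=\sum_tx_t$. Adding $\widehat Q^s$ lowers the cost by at least $\sum_{t\in C_s}x_t-J_s(\widehat Q^s)$. These $K$ numbers sum to $x-a$, so the new cost $x'$ satisfies $x'-a\le(1-1/K)(x-a)$. The final cost is at most $a+(\eps/\alpha)\Phi\le(1+O(\eps))\OPT$.
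\end{proof}

\begin{remark}
{\bf(a)} The output of Theorem~\ref{thm-alg}(i) is feasible for every prescribed cardinality $m\ge\max_tn_t$. By Theorem~\ref{thm-hard}(i), the fixed-parameter threshold under randomized ETH is thus also $2$ for the class of instances with such $m$ and $d\ge3$.

\noindent
{\bf(b)} Let $d\ge3$ and let the cardinality be unrestricted. Under randomized Gap-ETH, Theorems~\ref{thm-hard} and~\ref{thm-alg} show that $\log K$ is the optimal order of the exponent of $L$ for every ratio in $(31/16,2)$. If a sufficiently large constant multiple of $K$ centroids is allowed, the same holds for every ratio in $(1,2)$.
\end{remark}

\subsection{Centroids of low cardinality}

When $m$ is small, all $Km$ support points can be guessed by sampling, as in constrained $k$-means \cite{BJK}. The weights and the partition remain unknown. Algorithm~\ref{alg1} recovers suitable weights from only $O_\eps(\log2m)$ samples per cluster.

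\begin{theorem}\label{thm-sparse}
For every $\eps>0$, there is a randomized algorithm that, given $m$ and an instance in arbitrary dimension, returns $K$ centroids with at most $m$ support points each and cost at most $(1+\eps)\OPT_m$. Its running time is $2^{O_\eps(Km\log(2Km))}L^{O(1)}$, where the exponent of $L$ is an absolute constant.
\end{theorem}
\begin{proof}
Fix a solution attaining $\OPT_m$, with nonempty clusters $C_s$, centroids $\sum_iw_{s,i}\delta_{x_{s,i}}$, and optimal transport plans. Define $\lambda^s$, $F_s$ and $J_s$ from this partition. Since $\OPT\le\OPT_m$, we may use \eqref{eq-transfer} with $\OPT_m$.

\smallskip\noindent
\emph{Step 1: the scale.} Let $e_m(P)$ be the distance from $P$ to the set of distributions with at most $m$ support points. The function $e_m$ is $1$-Lipschitz, and $\sum_te_m^2(P^t)\le\OPT_m$. For each anchor $P$, apply the algorithm of Section~\ref{sec4.1} with $k=m$ to the weighted support points of $P$. This yields a distribution with at most $m$ support points within distance $\sqrt\alpha\,e_m(P)$ of $P$.

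Let $\Theta$ be the cost of the resulting centroids. By Minkowski's inequality,
\[
\sqrt{\OPT_m}\le\sqrt\Theta\le(1+\sqrt\alpha)\sqrt\Phi+\sqrt{\alpha\OPT_m}\le3\alpha\sqrt{\OPT_m}.
\]
If $\Theta=0$, we are done. Otherwise use the grid $\mathcal D$ with this $\Theta$, so that $N\tau\le\eps\OPT_m$. One trial consists of Steps 2 and 3.

\smallskip\noindent
\emph{Step 2: the supports.} Pool the $n$ weighted support points of all inputs. Apply Section~\ref{sec4.1} to them with $k=Km$, obtaining $\Phi'$ and $\sigma'$. The points $x_{s,i}$ show that $\Phi'\le\alpha\OPT_m$. For each $(s,i)\in[K]\times[m]$, let $\widehat x_{s,i}$ be the mean of $1/\eps$ independent draws from $\sigma'$. Put $\mathcal X^s=\{\widehat x_{s,1},\ldots,\widehat x_{s,m}\}$.

For the analysis, let $\mu_{s,i}(y)$ be the mass that the optimal plans send from the pooled point $y$ to $x_{s,i}$. Then
\[
\sum_{s,i}\sum_y\mu_{s,i}(y)\|y-x_{s,i}\|^2=\OPT_m .
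\]
Apply Lemma~\ref{lem-snap} to each nonzero $\mu_{s,i}$, obtaining $\lambda_{s,i}\le\Gamma_{Km}\sigma'$. The total squared displacement is at most $\eps^2\OPT_m$. If the draws for $\widehat x_{s,i}$ came from $\lambda_{s,i}$, we would have
\[
\E\sum_y\lambda_{s,i}(y)\|y-\widehat x_{s,i}\|^2=(1+\eps)\min_x\sum_y\lambda_{s,i}(y)\|y-x\|^2 .
\]
Bound the minimum by its value at $x_{s,i}$, multiply by $|\mu_{s,i}|$, and sum. Undoing the displacement on both sides, as in \eqref{eq-transfer}, gives
\[
\E\sum_{s,i}\sum_y\mu_{s,i}(y)\|y-\widehat x_{s,i}\|^2\le(1+O(\eps))\OPT_m .
\]
The double sum is the cost of feasible plans to the centroids $Q^{s,\circ}=\sum_iw_{s,i}\delta_{\widehat x_{s,i}}$. By \eqref{eq-markov} and \eqref{eq-transfer}, with probability at least $\frac\eps2\Gamma_{Km}^{-Km/\eps}$ the real draws satisfy
\begin{equation}\label{eq-supp}
\sum_s|C_s|F_s(Q^{s,\circ})\le(1+O(\eps))\OPT_m .
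\end{equation}

\smallskip\noindent
\emph{Step 3: the weights.} For each $s$, draw $\ell_s$ from $\sigma$ and $D_s$ uniformly from $\mathcal D$. Let $P^{s,0}$ be the image of $P^{\ell_s}$ under a nearest-point map to $\mathcal X^s$. Run Algorithm~\ref{alg1} on $\mathcal X^s$, $P^{s,0}$ and $D_s$, with $T=O_\eps(\log2m)$ fresh draws from $\sigma$. Its output $Q^s$ has at most $m$ support points.

Condition on supports that satisfy \eqref{eq-supp}. Among distributions on $\mathcal X^s$, the distribution $P^{s,0}$ is nearest to $P^{\ell_s}$. So
\[
y_s:=W^2(P^{s,0},Q^{s,\circ})\le4W^2(P^{\ell_s},Q^{s,\circ}).
\]
Consider the ideal trial in which all $T+1$ draws for $s$ come from $\lambda^s$ and $D_s=y_s^+$. The rounding is defined because $y_s\le4|C_s|F_s(Q^{s,\circ})\le8\Theta$. We have $\E D_s\le4(1+\eps)F_s(Q^{s,\circ})+\tau$, so Lemma~\ref{lem-mw} gives
\[
\E F_s(Q^s)\le(1+O(\eps))F_s(Q^{s,\circ})+\tau .
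\]
By \eqref{eq-supp} and \eqref{eq-transfer}, the ideal trial has expected cost at most $(1+O(\eps))\OPT_m$. By \eqref{eq-markov}, the real Step 3 achieves a bound of this form with probability at least $\frac\eps2\Gamma^{-K(T+1)}|\mathcal D|^{-K}$.

By \eqref{eq-grid}, a trial thus succeeds with probability at least $2^{-O_\eps(Km\log(2Km))}/N$. It takes time polynomial in $L$, $m$ and $1/\eps$. Repeating the trial and keeping the best result proves the theorem.
\end{proof}

\section{Conclusions}\label{sec6}

For D2-clustering with unrestricted cardinality in dimension at least three, we have shown that the fixed-parameter approximation threshold is $2$ under randomized ETH. An exponent of order $\log K$ suffices to pass it, and is necessary under randomized Gap-ETH. When the cardinality of the centroids is a further parameter, the globally optimal cost can be approximated arbitrarily well in fixed-parameter time. This gives a complexity-theoretic reason for the low-cardinality model used in practice. The algorithms are meant to locate these boundaries, and their constants are too large for practical use.

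Two questions remain open. Our wires need a third dimension in order to cross, so the fixed-parameter threshold in the plane is not settled here. We also do not know the best ratio attainable with exactly $K$ centroids in time $f(K)L^{O(\log K)}$, and we do not expect $31/16$ to be optimal.

\end{document}
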